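# Probabilistic Linear Solvers: The Limits of Left- and Right-Multiplied Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic linear solvers learn about a matrix $A$ from left-multiplied information $s^\top A$ or right-multiplied information $As$. This paper bounds what any randomised, adaptive solver can extract from such observations. The criterion is the root-mean-square relative error, in the worst case over real $d\times d$ matrices, not necessarily symmetric, with singular values in $[1,\kappa]$. For left-multiplied information alone, the minimax error is found in closed form, up to a shift of four observations. In particular, $o(d)$ such observations are asymptotically no better than one. With both kinds available, the error is governed by the number $k$ of uninterrupted runs of left observations. Let $\rho=(\kappa-1)/(\kappa+1)$. For fixed $k\ge1$ and any budget between $2k-1$ and $o(d)$, the minimax error tends to $2\rho^k/(1+\rho^{2k})$, a value that BayesCG guarantees with $2k-1$ products. For every $k$ and every budget up to $(d-6)/8$, it is at least $\rho^{2k}/\sqrt2$. Thus even a budget proportional to the dimension does not remove the need for order $\kappa\log(1/\varepsilon)$ changes of side, for large $\kappa$ and small error $\varepsilon$.

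**Keywords:** Probabilistic linear solvers · Matrix-vector complexity · Minimax lower bounds · Haar measure

## 1 Introduction

The problem studied here is to approximate the solution of

$$Ax^*=b, \tag{1}$$

where $b\in\mathbb R^d$ is known and the invertible matrix $A\in\mathbb R^{d\times d}$ can be reached only through products with vectors. Probabilistic linear solvers treat such products as data. Matrix-based inference (MBI; Hennig, 2015) updates a belief about $A^{-1}$. Solution-based inference (SBI; Cockayne et al., 2019), whose main instance is BayesCG, updates a belief about $x^*$.

Bartels et al. (2018) traced the difference between the two to the side on which $A$ is multiplied. They proved that SBI coincides with MBI conditioned on *left-multiplied* information $s^\top A$. They also noted that MBI can use *right-multiplied* information $As$, and left open what this extra freedom is worth. We answer this question in terms of worst-case accuracy. The answer depends much more on how often a solver changes side than on how much information of either kind it collects.

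Existing lower bounds for Eq. (1) count products. Those for deterministic methods go back to Nemirovski and Yudin (1983). For randomised methods, Dereziński et al. (2026) proved that about $\frac14\kappa\log(1/\varepsilon)$ products are needed to reach relative residual $\varepsilon$ at condition number $\kappa$. Their instances have dimension above $\kappa^6$, and they asked what happens in smaller dimensions. Shamir (2026) gave a direct proof, in dimension quadratic in the number of products, which reaches the Chebyshev error up to a constant factor. For $\kappa$ proportional to $d$, Wu and Fang (2026) proved a bound of $d$ divided by logarithmic factors. The hard matrices in these results are symmetric. The two kinds of information then coincide, so no change of side is ever needed.

For right-multiplied information alone, Dereziński et al. (2026) showed that orthogonal systems require order $d$ products. Halikias et al. (2026) treat other problems in that model, and Chen et al. (2026) show how an angular gap in the spectrum restores fast convergence. These results do not cover left-multiplied information, which solves an orthogonal system in one step. We know of no earlier lower bound for solvers with left-multiplied information only, or for the number of changes of side.

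### 1.1 Contribution

All results concern the worst case over real matrices with singular values in $[1,\kappa]$, and randomised, adaptive solvers that make at most $m$ observations.

1. For left-multiplied information alone and $m\le d-4$, the minimax root-mean-square error is determined up to a shift of four observations. SBI with an identity prior attains it. A companion result gives the minimax residual for right-multiplied information alone (Section 3).
2. If the left observations form at most $k\ge1$ runs and $mk^2=o(d)$, no solver improves on the guarantee of $k$ steps of BayesCG by more than a factor $1-o(1)$ (Section 4.1).
3. For every $k$, and $m$ up to about $d/4$, the exponential rate per run can be improved by at most a factor of about $(1-4m/d)^{-1}$. A version for any fixed success probability holds when $\kappa$ is also below a constant fraction of $d$ (Section 4.2).

Short arguments follow their statements, and the proofs for the third item are in Appendix B. Arithmetic is exact throughout.

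### 1.2 Notation

Norms are Euclidean or spectral, $e_i$ is a coordinate vector, and $M^*$ is the adjoint of a complex matrix $M$. Krylov spaces are written $K_k(M,v)=\operatorname{span}(v,\dots,M^{k-1}v)$. For $\kappa>1$ put

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad c_k=\frac{2\rho^k}{1+\rho^{2k}}.$$

By Chebyshev's theorem, $c_k$ is the minimum of $\max_{t\in[1,\kappa^2]}|\pi(t)|$ over polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$.

The *posterior variance* of a random vector is its conditional mean squared distance from its conditional mean. No estimate based on the same information has a smaller conditional mean squared error.

## 2 Solvers and Their Information

This section recalls two posterior means and defines the class of solvers with which they will be compared.

### 2.1 Background on Gaussian solvers

Let the columns of $S$ be search directions. Under the prior $\mathcal N(0,I)$, the SBI posterior mean is

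$$\hat x=A^\top S\,(S^\top AA^\top S)^{-1}S^\top b. \tag{2}$$

This is the orthogonal projection of $x^*$ onto $\operatorname{range}(A^\top S)$, and it involves $A$ only through $S^\top A$.

Under the MBI prior $\mathcal N(0,\Sigma_0\otimes I)$ on $A^{-1}$, with right-multiplied information $Y=AS$, the implied mean is

$$\hat x=S(Y^\top Y)^{-1}Y^\top b. \tag{3}$$

This minimises the residual over $\operatorname{range}(S)$. Both formulas are in Bartels et al. (2018, Sections 2.2 and 2.3).

### 2.2 Observation model

A system is *admissible* if $b\ne0$ and the singular values of $A$ lie in $[1,\kappa]$. A *solver* is given $d$, $\kappa$ and $b$. It makes a sequence of observations, each either *left*, $s\mapsto A^\top s$, or *right*, $s\mapsto As$, and then returns an estimate $\hat x$. Sides, directions and output are arbitrary measurable functions of the earlier results and of private randomness. The model therefore covers every prior that uses no further knowledge of $A$.

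A *left run* is a maximal sequence of consecutive left observations. An *$(m,k)$-solver* always makes at most $m$ observations, among which there are at most $k$ left runs. The solver remains fully adaptive inside a run. Define

$$\operatorname{err}=\frac{\|\hat x-x^*\|}{\|x^*\|},\qquad 
\mathcal E(m,k)=\inf_{(m,k)\text{-solvers}}\ \sup_{\text{admissible }(A,b)}\big(\mathbb E\operatorname{err}^2\big)^{1/2}.$$

Let $\mathcal E_{\rm left}(m)$ be the same quantity for solvers with at most $m$ observations, all left. Let $\mathcal R_{\rm right}(m)$ be the analogue with all observations right, and with $\|A\hat x-b\|/\|b\|$ in place of $\operatorname{err}$.

Each lower bound below averages over a random admissible system and reveals at least as much as the solver observes. A hard system of smaller dimension may be padded to $(A\oplus I,\,b\oplus0)$. Indeed, an observation of the padded matrix can be computed from one observation of $A$ on the same side.

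## 3 One-Sided Information

For $0\le\theta<1$ let $\tau=\sqrt{\kappa^2(1-\theta)+\theta}$, and define the decreasing functions

$$f(\theta)=\frac{(\kappa^2-1)\sqrt{1-\theta}}{1+\kappa\tau},\qquad g(\theta)=\frac{\kappa\sqrt{1-\theta}}{\tau}.$$

Both upper bounds use the next lemma. Its leave-one-out argument is familiar from the theory of sketching (e.g. Dereziński et al., 2020).

**Lemma 1.** *Let $M\in\mathbb R^{d\times d}$ have singular values in $[1,\kappa]$. Let $G\in\mathbb R^{d\times q}$ be standard Gaussian, where $0\le q<d$, and put $\theta=q/d$. The orthogonal projector $P$ onto $\operatorname{range}(MG)$ satisfies*

$$\mathbb E(I-P)\preceq w(MM^\top),\qquad w(t)=\frac{\kappa^2(1-\theta)}{\kappa^2(1-\theta)+\theta t}.$$

*Proof.* The case $q=0$ is trivial. By rotation invariance, take $M=\operatorname{diag}(\sqrt{t_i})$. Changing the signs of the rows $g_i^\top$ of $G$ shows that $\mathbb EP$ is diagonal. The Sherman–Morrison formula gives

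$$1-P_{ii}=\Big(1+t_i\,g_i^\top\Big(\sum_{j\ne i}t_jg_jg_j^\top\Big)^{-1}g_i\Big)^{-1}.$$

Let $h$ be the value of $P_{ii}$ for $M=I$, so that $\mathbb Eh=\theta$. The same formula shows that $g_i^\top(\sum_{j\ne i}g_jg_j^\top)^{-1}g_i=h/(1-h)$. Since $t_j\le\kappa^2$,

$$1-P_{ii}\le\frac{1-h}{1-h+ht_i/\kappa^2}.$$

The right side is concave in $h\in[0,1]$, so its mean is at most $w(t_i)$. ∎

### 3.1 Left-multiplied view

**Proposition 2.** *For $1\le m\le d-4$,*

$$f\Big(\frac m{d-3}\Big)\le\mathcal E_{\rm left}(m)\le f\Big(\frac{m-1}d\Big).$$

*The upper bound holds for Eq. (2) with $S=[b,G]$, where $G$ has $m-1$ standard Gaussian columns.*

*Proof.* **Upper bound.** Put $\theta=(m-1)/d$, and let $P$ project onto $\operatorname{range}(A^\top G)$. The range of $A^\top S$ contains $A^\top b=A^\top Ax^*$. So for any scalar $c$,

$$\|\hat x-x^*\|\le\|(I-P)(I-cA^\top A)x^*\|.$$

By Lemma 1, $\mathbb E\operatorname{err}^2\le\max_{t\in[1,\kappa^2]}(1-ct)^2w(t)$. This function of $t$ is the square of an affine function divided by a positive affine function, and hence is convex. For $c=(\kappa+\tau)/(\kappa(1+\kappa\tau))$ it equals $f(\theta)^2$ at both endpoints.

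**Lower bound.** Put $\theta=m/(d-3)$ and $\gamma=\kappa^2-1$. Let $U,V$ be independent Haar orthogonal matrices, and take

$$A=U\Lambda V^\top,\qquad\Lambda=\operatorname{diag}(1,\kappa,\dots,\kappa),\qquad b=U\beta. \tag{4}$$

Here $\beta$ is a fixed unit vector with $\beta_1^2=\omega:=\tau/(\kappa+\tau)$.

Grant the solver the extra direction $s_0=b$. After orthogonalising, and replacing redundant or unused directions, we may assume that $s_0,\dots,s_m$ are orthonormal. At step $i$ reveal $z_i=U^\top s_i$ and $A^\top s_i=V\Lambda z_i$.

By Lemma 8 in Appendix A, $z_1,\dots,z_m$ form a uniformly random orthonormal frame in $\beta^\perp$. Put $Z=[\beta,z_1,\dots,z_m]$. The same lemma shows that the posterior variance of $x^*=V\Lambda^{-1}\beta$ is

$$\operatorname{dist}^2(\Lambda^{-1}\beta,\operatorname{range}\Lambda Z)=\beta^\top\Lambda^{-2}\beta-\beta^\top Z(Z^\top\Lambda^2Z)^{-1}Z^\top\beta.$$

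Let $v=Z^\top e_1$ and $\eta=1-\|v\|^2$. Since $\Lambda^2=\kappa^2I-\gamma e_1e_1^\top$,

$$\Lambda^{-2}=\kappa^{-2}(I+\gamma e_1e_1^\top),\qquad(Z^\top\Lambda^2Z)^{-1}=\kappa^{-2}\Big(I+\frac{\gamma\,vv^\top}{1+\gamma\eta}\Big). \tag{5}$$

Dividing the variance by $\|x^*\|^2=\kappa^{-2}(1+\gamma\omega)$ gives

$$\mathbb E\operatorname{err}^2\ge\frac{\gamma\omega}{1+\gamma\omega}\;\mathbb E\,\frac{\gamma}{\gamma+1/\eta}.$$

The variable $\eta/(1-\omega)$ has law $\operatorname{Beta}(\frac{d-1-m}2,\frac m2)$. Hence $\mathbb E(1/\eta)=1/((1-\omega)(1-\theta))$. Jensen's inequality in $1/\eta$ and the identity $\gamma(1-\theta)=\tau^2-1$ now yield

$$\mathbb E\operatorname{err}^2\ge\frac{\gamma\tau}{\kappa(1+\kappa\tau)}\cdot\frac{\gamma(1-\theta)\kappa}{\tau(1+\kappa\tau)}=f(\theta)^2.\qquad∎$$

Since $m/(d-3)\le(m+3)/d$, this SBI method with $m+4$ observations matches the guarantee of every left-only solver with $m$. One observation already gives $f(0)=(\kappa^2-1)/(\kappa^2+1)$, and further ones add little. For $\kappa=10$, the values of $f$ at $\theta=0$, $0.5$ and $0.9$ are about $0.980$, $0.971$ and $0.920$.

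### 3.2 Right-multiplied view

The same matrices settle the opposite case. For the root-mean-square residual, the result refines the one-sided bound of Dereziński et al. (2026) by giving its dependence on $\kappa$.

**Proposition 3.** *For $1\le m\le d-3$,*

$$g\Big(\frac m{d-2}\Big)\le\mathcal R_{\rm right}(m)\le g\Big(\frac md\Big).$$

*The upper bound holds for Eq. (3) with $m$ standard Gaussian search directions.*

*Proof.* The residual of Eq. (3) is $(I-P)b$, where $P$ projects onto $\operatorname{range}(AS)$. Lemma 1 gives the upper bound, because $w(t)\le w(1)=g(m/d)^2$ on $[1,\kappa^2]$.

For the lower bound use Eq. (4) with $\beta=e_1$, and take the $m$ directions to be orthonormal. Reveal $U$, and then the columns of $Z=V^\top S$ in turn. By Lemma 8 they form a uniformly random frame, and the conditional mean of $V^\top\hat x$ lies in $\operatorname{range}(Z)$. The residual has norm $\|\Lambda V^\top\hat x-e_1\|$. By Jensen's inequality and Eq. (5), its conditional mean square is at least

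$$\operatorname{dist}^2(e_1,\operatorname{range}\Lambda Z)=\frac{\kappa^2}{\gamma+1/\eta}.$$

Now $\eta\sim\operatorname{Beta}(\frac{d-m}2,\frac m2)$, so $\mathbb E(1/\eta)=(d-2)/(d-2-m)$. A second use of Jensen's inequality finishes the proof. ∎

## 4 Alternating Information

BayesCG escapes Proposition 2 because it builds its search directions from residuals, and each residual costs a right observation. Under the prior $\mathcal N(0,I)$ its first $k$ directions span $K_k(AA^\top,b)$. Eq. (2) is then the projection of $x^*$ onto $K_k(A^\top A,A^\top b)$, which is the iterate of Craig (1955). It needs $k$ left and $k-1$ right observations, so

$$\mathcal E(m,k)\le c_k\qquad\text{for }m\ge2k-1. \tag{6}$$

This section shows how little is gained by making the runs longer.

### 4.1 Sublinear budgets

**Proposition 4.** *Let $k\ge1$, and suppose that $p:=\lfloor d/(k+1)\rfloor>(k+1)m$. Then*

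$$\mathcal E(m,k)\ge c_k\sqrt{1-\frac{(k+1)m}p}.$$

*Proof.* **An extremal bidiagonal matrix.** This step is the classical Chebyshev construction (cf. Nemirovski and Yudin, 1983; Shamir, 2026). Let $t_0<\dots<t_k$ be the extremal points of the degree-$k$ Chebyshev polynomial of $[1,\kappa^2]$. Let $\ell_j$ be their Lagrange polynomials.

The signs of the $\ell_j(0)$ alternate. Interpolating the Chebyshev polynomial at these points therefore shows that the positive weights $\omega_j=c_k|\ell_j(0)|$ sum to one. If $\deg\pi\le k$ and $\pi(0)=1$, then

$$c_k=c_k\sum_j\ell_j(0)\pi(t_j)\le\Big(\sum_j\omega_j\pi(t_j)^2\Big)^{1/2}.$$

Thus, with $\Lambda=\operatorname{diag}(\sqrt{t_j})$, the unit vector $x=(\sqrt{\omega_j})_j$ has distance at least $c_k$ from $K_k(\Lambda^2,\Lambda^2x)$.

Apply the bidiagonalisation of Golub and Kahan (1965) to $\Lambda$, starting from $\Lambda x$. It does not break down, since the $t_j$ are distinct and the weights are positive. It produces a lower bidiagonal matrix $B$ of order $k+1$ with the singular values of $\Lambda$. Its first $k$ right basis vectors span the Krylov space above. So $\xi=B^{-1}e_1$ satisfies $|\xi_{k+1}|\ge c_k\|\xi\|$.

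**The hard system.** By padding, assume $d=(k+1)p$. Let $U=[U_1,\dots,U_{k+1}]$ and $V=[V_1,\dots,V_{k+1}]$ be independent Haar orthogonal matrices, split into blocks of $p$ columns. For a fixed unit vector $a\in\mathbb R^p$, put

$$A=U(B\otimes I_p)V^\top,\qquad b=U_1a,\qquad x^*=V(\xi\otimes a).$$

**What is revealed.** For a subspace $\mathbb S\subset\mathbb R^p$, let $\mathbb S[j]\subset\mathbb R^d$ consist of the vectors whose first $j$ blocks lie in $\mathbb S+\operatorname{span}(a)$ and whose other blocks lie in $\mathbb S$. Since $B$ is lower bidiagonal,

$$(B^\top\otimes I)\,\mathbb S[j]\subset\mathbb S[j],\qquad(B\otimes I)\,\mathbb S[j]\subset\mathbb S[j+1]. \tag{7}$$

We keep $U$ revealed exactly on $\mathbb S[j_U]$, and $V$ exactly on $\mathbb S[j_V]$. Initially $\mathbb S=\{0\}$ and $(j_U,j_V)=(1,0)$. When the $j$th left run begins, reveal $V_ja$, so that the pair becomes $(j,j)$. When a right observation is next requested, reveal $U_{j+1}a$, so that it becomes $(j+1,j)$.

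To answer a left observation $s$, first reveal $U^\top s$. Let $(z_1,\dots,z_{k+1})$ be its component orthogonal to $\mathbb S[j]$. Adjoin $z_1,\dots,z_{k+1}$ to $\mathbb S$ in this order, and then reveal $U$ and $V$ on the enlarged spaces. Now $U^\top s\in\mathbb S[j]$, so Eq. (7) shows that $A^\top s$ is known. A right observation is handled in the same way, starting from $V^\top s$.

**The vector $a$ stays far from $\mathbb S$.** We claim that

$$\frac{\operatorname{dist}^2(a,\mathbb S)}{p-\dim\mathbb S}$$

is a submartingale. Let $\mathbb S_0$ be the value of $\mathbb S$ before an observation. The vectors $z_i$ with $i\le j$ are orthogonal to $\mathbb S_0$ and to $a$. Adjoining them preserves the numerator and cannot increase the denominator.

For $i>j$, Lemma 8 shows that the law of $z_i$, given the past and $z_1,\dots,z_{i-1}$, is rotation invariant in $\mathbb S_0^\perp$. Its component orthogonal to the current $\mathbb S$ is therefore either zero or uniform in direction. In the second case, the expected numerator and the denominator are both multiplied by $1-1/(p-\dim\mathbb S)$. This proves the claim.

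At the end $\dim\mathbb S\le(k+1)m$, so $\mathbb E\operatorname{dist}^2(a,\mathbb S)\ge1-(k+1)m/p$. Also $j_V\le k$. By Lemma 8, the posterior variance of $x^*$ is at least $\xi_{k+1}^2\operatorname{dist}^2(a,\mathbb S)$. Since $\|x^*\|=\|\xi\|$, the result follows. ∎

Together with Eq. (6), this gives $\mathcal E(m,k)/c_k\to1$ whenever $m\ge2k-1$ and $mk^2=o(d)$.

### 4.2 Linear budgets

Proposition 4 becomes empty once $m$ reaches about $d/k^2$. The next result replaces this restriction by one that does not involve $k$.

**Proposition 5.** *Let $d>4m+4$ and $\lambda=1-(4m+2)/(d-2)$. Then for every $k\ge0$,*

$$\mathcal E(m,k)\ge\sqrt\lambda\;\rho^{\,k/\lambda}.$$

A mean squared error could in principle be caused by rare failures. The following version excludes that explanation.

**Proposition 6.** *Let $\bar k=k+\lceil\kappa\rceil+1$ and suppose that $d>4m+6\bar k+2$. Put $\mu=1-(4m+6\bar k)/(d-2)$. If an $(m,k)$-solver achieves $\operatorname{err}\le\varepsilon$ with probability at least $\delta>0$ on every admissible system, then*

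$$\log\frac1\varepsilon\le\Big(1+\frac{1-\mu}{\delta\mu}\Big)\,\bar k\log\frac1\rho+\frac1{2\delta\mu}.$$

Both propositions are proved in Appendix B, in two stages. First, the solver is converted into a procedure that queries a single Haar unitary matrix $W$. The procedure may multiply by $W^*$ adaptively, but by $W$ only in $k$ non-adaptive batches. Second, a log-determinant submartingale limits how far all earlier queries can speed up the next batch.

**Corollary 7.**

1. *If $m\le(d-6)/8$, then $\mathcal E(m,k)\ge\rho^{2k}/\sqrt2$. A worst-case root-mean-square error of $\varepsilon$ then requires*
$$k\ge\frac{\kappa-1}4\log\frac1{\sqrt2\,\varepsilon}.$$
2. *Fix $\delta>0$. Let $\kappa\ge2$, $\varepsilon\to0$ and $(m+\kappa)/d\to0$. Achieving $\operatorname{err}\le\varepsilon$ with probability $\delta$ on every admissible system requires*
$$k\ge(1-o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}.$$
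*BayesCG attains this leading constant.*

*Proof.* In the first part $\lambda\ge\frac12$ and $\log(1/\rho)\le2/(\kappa-1)$. In the second we may assume $k\le m$. Then $\mu\to1$ in Proposition 6, while $(\bar k-k)\log(1/\rho)\le8$. Attainment follows from Eq. (6) and $c_k\le2\rho^k$. ∎

### 4.3 Remarks

Any solver with $m$ observations is an $(m,\lceil m/2\rceil)$-solver. So, with no restriction on the order of the observations, root-mean-square error $\varepsilon$ requires

$$m\ge\min\Big\{\frac{d-6}8,\ \frac{\kappa-1}2\log\frac1{\sqrt2\,\varepsilon}-1\Big\}$$

in every dimension.

The second part of Corollary 7 similarly gives $m\ge(1-o(1))\kappa\log(1/\varepsilon)$ at any fixed success probability. This holds when $\kappa\to\infty$, $\varepsilon\to0$ and $d/(\kappa\log(1/\varepsilon))\to\infty$. A relative residual of $\varepsilon$ implies $\operatorname{err}\le\kappa\varepsilon$, so the same bound holds for residuals if also $\log\kappa=o(\log(1/\varepsilon))$. In that regime the sharp product count needs only a dimension that outgrows the count itself, compared with its square in Shamir (2026).

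## 5 Discussion

For general matrices, the Gaussian posterior means (2) and (3) leave almost no room for worst-case improvement. With suitable directions, each is minimax up to a few observations for its own kind of information, the first in error and the second in residual. Neither kind suffices for fast convergence. BayesCG owes its speed to the right products that generate its directions, although these products do not appear in its likelihood.

Access to both kinds of information, which Bartels et al. (2018) identified as a feature of MBI, is therefore essential to a fast solver. It also has to be used in an interleaved way. Within the budget of Corollary 7, collecting many rows and columns of $A$ in a few stages cannot replace that interleaving, whatever prior or preconditioner is built from them.

The bounds do not apply to solvers that know $A$ to be symmetric, know where its eigenvalues lie, or receive a preconditioner from elsewhere. They concern point estimates and make no claim about calibration. Two questions remain open: the best rate per run when $m/d$ tends to a positive constant, and the number of runs needed for budgets between $d/4$ and $d$.

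## Appendix A Properties of Haar Matrices

The following standard fact underlies the hidden random matrix method. See Braverman et al. (2020) for a Wishart version, and Dereziński et al. (2026, Theorem 3.1) and Shamir (2026, Lemma 3) for Haar versions.

**Lemma 8.** *Take finitely many independent Haar orthogonal or unitary matrices. Reveal a bounded number of products with them or with their adjoints. Each choice, including the decision to stop, may depend on earlier results and on independent randomness. For each matrix $Q$, let $\mathbb D$ be the span of the inputs to $Q$ and the outputs of $Q^*$.*

*Conditionally on everything revealed, the matrices are independent, and each $Q|_{\mathbb D^\perp}$ is a uniformly random isometry onto $(Q\mathbb D)^\perp$. In particular, for a known vector $\xi$, the posterior variance of $Q\xi$ is $\operatorname{dist}^2(\xi,\mathbb D)$.*

*Proof.* Use induction on the number of products. Given the past, the next input is fixed, and only its component $v$ in the unrevealed space matters. For a uniform isometry, the image of $v$ is uniform on a sphere. By invariance under the stabiliser of $v$, the restriction to $v^\perp$ is again uniform given that image. The same holds for the adjoint, and the other matrices are unaffected. The variance formula follows because a uniform isometry has mean zero. ∎

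We also use one distributional identity. If $c$ is uniform on the unit sphere of $\mathbb C^\nu$ and $1\le\nu'<\nu$, then $\sum_{i\le\nu'}|c_i|^2$ has law $\operatorname{Beta}(\nu',\nu-\nu')$. With $\psi$ the digamma function,

$$\mathbb E\log\sum_{i\le\nu'}|c_i|^2=\psi(\nu')-\psi(\nu)=-\sum_{i=\nu'}^{\nu-1}\frac1i. \tag{8}$$

## Appendix B Proofs

### B.1 Reduction to one Haar matrix

Let $N=\lfloor d/2\rfloor$ and identify $\mathbb R^{2N}$ with $\mathbb C^N$, padding if $d$ is odd. A complex matrix then acts as a real matrix with the same set of singular values, and its real transpose is its adjoint.

Let $W,Q$ be independent Haar unitary matrices, let $b$ be a fixed unit vector, and put

$$A=(W^*-\rho I)Q,\qquad y=(W^*-\rho I)^{-1}b.$$

The matrix $\frac{\kappa+1}2A$ is admissible. The known scalar factor does not affect relative errors and is omitted.

A *procedure* has private randomness and learns about $W$ in steps of two types. A *backward step* reveals $W^*v$ for one vector $v$. A *batch* reveals $Wv$ for all vectors $v$ in a list that is fixed before the batch begins.

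**Lemma 9.** *Every $(m,k)$-solver can be simulated by a procedure with one backward step per observation and one batch per left run. Each batch has as many vectors as its run has observations. The procedure returns a vector $\hat y$ such that $(\|\hat y-y\|,\|y\|)$ has the same law as $(\|\hat x-x^*\|,\|x^*\|)$.*

*Proof.* The procedure holds a unitary matrix $J$, which it knows completely. It answers the solver according to a current matrix in one of two forms:

$$\text{right form: }(W^*-\rho I)J,\qquad\text{left form: }(I-\rho W)J.$$

It starts in right form, with $J=Q$ drawn privately. In right form, a right observation is $W^*(Js)-\rho Js$. In left form, a left observation is $J^*(s-\rho W^*s)$. Each costs one backward step.

Let $\mathbb X$ be the complex span of the directions of all right observations and the results of all left observations so far. The procedure changes form as follows.

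- When a left run begins, it replaces $J$ by a uniformly random unitary matrix that agrees with $W^*J$ on $\mathbb X$, and moves to left form.
- When a left run ends, including at termination, it replaces $J$ by a uniformly random unitary matrix that agrees with $WJ$ on $\mathbb X$, and moves to right form.

To find the cost of a change, let $\mathbb X_0$ be the value of $\mathbb X$ at the previous change, or $\{0\}$ if there was none. On $\mathbb X_0$ the required map equals the previous $J$, so it is known. When a left run begins, the other generators of $\mathbb X$ are directions $s$ for which $W^*Js$ has already been revealed. That change is free. When a left run ends, the other generators are the results of that run. One batch on their images under $J$ suffices.

It remains to check the distribution. The current matrix always equals $(I-\rho W)R$, where $R=J$ in left form and $R=W^*J$ in right form. Condition on $W$ and on the solver's private randomness. Initially $R$ is Haar. A right observation is equivalent to revealing $Rs$, and a left observation reveals $R^*$ applied to $(I-\rho W)^*s$.

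By Lemma 8, given the observations, $R$ is uniform among the unitary matrices with its known restriction to $\mathbb X$. A change of form redraws $R$ from exactly this law, at a time determined by the observations. By induction over the changes, the joint law of $W$, $R$ and the observations is the same as if no redraw had occurred.

The simulation ends in right form, where $Jx^*=y$. Take $\hat y=J\hat x$. ∎

### B.2 The posterior variance

At any stage of a procedure, let $\mathbb D$ be the subspace on which $W$ is known. Let $\nu=N-\dim\mathbb D$, and let $\Pi$ be the orthogonal projector onto $\mathbb D^\perp$. The procedure can compute

$$C=W(I-\Pi),\qquad L=\Pi(I-\rho C)^{-1},\qquad r=Lb,\qquad T=\rho L|_{(W\mathbb D)^\perp}.$$

The map $T$ acts between the $\nu$-dimensional spaces $(W\mathbb D)^\perp$ and $\mathbb D^\perp$. The number $|\det T|$ is taken in orthonormal bases. Up to normalisation, $T$ is a value of the characteristic function of a partial isometry (Sz.-Nagy and Foiaş, 1970), but no result from that theory is needed.

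By Lemma 8, the conditional law of $W$ is invariant under

$$W\mapsto W_z=C+zW\Pi,\qquad|z|=1. \tag{9}$$

**Lemma 10.**

1. *$L$ is the projector onto $\mathbb D^\perp$ along $(I-\rho W)\mathbb D$.*
2. *$\|L\|\le(1-\rho^2)^{-1/2}$ and $\|T\|\le\rho$.*
3. *The posterior variance of $y$ is $\|r\|^2/(1-\rho^2)$, and $\mathbb E\|y\|^2=1/(1-\rho^2)$.*

*Proof.* (1) If $v\in\mathbb D^\perp$, then $Cv=0$ and so $Lv=v$. If $v\in\mathbb D$, then $L(I-\rho W)v=\Pi v=0$. The dimensions of the two spaces add up to $N$.

(2) Let $u=(I-\rho C)^{-1}v$. Then $\|u\|^2=\|Lv\|^2+\|Cu\|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\|v\|\ge\|u\|-\rho\|Cu\|\ge\sqrt{1-\rho^2}\,\|Lv\|.$$

If $v\perp W\mathbb D$, the sum $u=v+\rho Cu$ is orthogonal. Then $\|Lv\|^2=\|v\|^2-(1-\rho^2)\|Cu\|^2\le\|v\|^2$.

(3) Put $M=(I-\rho W)^{-1}$, so that $Mb=b+\rho y$. The matrix $(I-\rho W_z)^{-1}$ is holomorphic for $|z|<1/\rho$. Averaging over Eq. (9) shows that the conditional mean of $M$ is $(I-\rho C)^{-1}$. The resolvent identity gives

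$$Mb-(I-\rho C)^{-1}b=\rho MWr.$$

Hence $y$ differs from its conditional mean by $WMr$.

Since $W$ is unitary, $(1-\rho^2)M^*M=M+M^*-I$. Also $Cr=0$. The conditional mean of $(1-\rho^2)\|Mr\|^2$ is therefore

$$2\operatorname{Re}\,r^*(I-\rho C)^{-1}r-\|r\|^2=\|r\|^2.$$

For $\mathbb D=\{0\}$ we have $r=b$ and $\mathbb Ey=0$, which gives the last assertion. ∎

By the first part, $r$ is the residual of the Galerkin projection method on $\mathbb D$ for the system $(I-\rho W)u=b$.

### B.3 Decay of the residual

**Lemma 11.** *Consider a procedure with a bounded number of steps, including at most $k$ batches. Suppose that every batch contains the current vector $r$, and that always $\dim\mathbb D\le q$, where $2q<d-2$. Put $\lambda=1-2q/(d-2)$. Then at termination*

$$\mathbb E\log\|r\|^2\ge\log\lambda+\frac{2k}\lambda\log\rho.$$

*Proof.* Put $n=N-q\ge1$, so that $\nu\ge n$ throughout. We first study one step that enlarges $\mathbb D$ to $\mathbb D'$, starting from a state with $r\ne0$ and $\det T\ne0$. Primes denote updated quantities, and $\mathbb E_0$ is expectation given the state before the step.

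**Update formula.** Let the columns of $F$ be an orthonormal basis of $\mathbb D'\cap\mathbb D^\perp$, and let $H=WF$. By Lemma 10, $L'=L'L$ and $L'(F-\rho H)=0$. Since $L(F-\rho H)=F-TH$, it follows that $L'(F-TH)=0$.

The matrix $I-F^*TH$ is invertible because $\|T\|<1$. For $v\in\mathbb D^\perp$, the vector

$$v-(F-TH)(I-F^*TH)^{-1}F^*v$$

lies in $\mathbb D'^\perp$, and so it equals $L'v$. Applying $\Pi'$ gives

$$L'v=\Pi'\big(v+TH(I-F^*TH)^{-1}F^*v\big). \tag{10}$$

This determines $r'=L'r$ and $T'=L'T|_{(W\mathbb D')^\perp}$.

For both types of step, the substitution (9) leaves $\mathbb D'$ unchanged. For a batch this is immediate. For a backward step, it multiplies the newly revealed component of $W^*v$ by $\bar z$. We may therefore keep $F$ fixed and replace $H$ by $zH$. Inside $\mathbb E_0$, any function of the updated state may be averaged over $|z|=1$ in this way.

**The determinant.** By Eq. (10), $T'$ is the Schur complement of the block $F^*TH-I$ in $T-FH^*$. After the substitution,

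$$|\det T'|=\frac{|\det(T-\bar zFH^*)|}{|\det(I-zF^*TH)|}.$$

The polynomial in the denominator has no zeros in the closed unit disc. So the mean of its log-modulus over the circle is zero. By subharmonicity, the corresponding mean for the numerator is at least $\log|\det T|$. Hence, for either type of step,

$$\mathbb E_0\log|\det T'|\ge\log|\det T|. \tag{11}$$

**A backward step.** After the substitution, Eq. (10) reads

$$r'(z)=\Pi'\big(r+zTH(I-zF^*TH)^{-1}F^*r\big).$$

This is holomorphic near the closed unit disc, so $\log\|r'(z)\|$ is subharmonic. Its mean over the circle is at least $\log\|\Pi'r\|$. By Lemma 8, the line $\operatorname{range}(F)$ is uniform in $\mathbb D^\perp$. Eq. (8) gives

$$\mathbb E_0\log\|r'\|^2\ge\log\|r\|^2+\psi(\nu')-\psi(\nu). \tag{12}$$

**A batch.** Here $\mathbb D'$ is fixed in advance and $r\in\operatorname{range}(F)$. Thus $r'(z)/z$ is holomorphic, with value $\Pi'THF^*r=\Pi'TWr$ at zero. By subharmonicity,

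$$\mathbb E_0\log\|r'\|^2\ge\log\|r\|^2+\mathbb E_0\log\|\Pi'Tc\|^2,$$

where $c=Wr/\|r\|$ is uniform on the unit sphere of $(W\mathbb D)^\perp$.

Let $\sigma_1,\dots,\sigma_{\nu'}$ be the singular values of $\Pi'T$. Interlacing and $\|T\|\le1$ give $\prod_i\sigma_i\ge|\det T|$. Write $c$ in a basis of right singular vectors, and put $\zeta=\sum_{i\le\nu'}|c_i|^2$. By concavity of the logarithm,

$$\log\|\Pi'Tc\|^2\ge\log\zeta+\sum_{i\le\nu'}\frac{|c_i|^2}\zeta\log\sigma_i^2.$$

Each weight $|c_i|^2/\zeta$ has mean $1/\nu'$. Using Eq. (8), $\nu'\ge n$ and $|\det T|\le1$, we obtain

$$\mathbb E_0\log\|r'\|^2\ge\log\|r\|^2+\psi(\nu')-\psi(\nu)+\frac1n\log|\det T|^2. \tag{13}$$

**Conclusion.** Let $j$ be $k$ minus the number of batches used so far, and define

$$\Phi=\log\|r\|^2-\psi(\nu)+\frac jn\log|\det T|^2.$$

Initially $r=b$ and $T=\rho I$. Both logarithms are bounded above, by Lemma 10. Eqs. (11)–(13) therefore show inductively that they are integrable, so $r\ne0$ and $\det T\ne0$ almost surely at every stage. The same inequalities show that $\Phi$ is a submartingale.

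At termination $\log\|r\|^2\ge\Phi+\psi(n)$, and hence

$$\mathbb E\log\|r\|^2\ge\psi(n)-\psi(N)+\frac{2kN}n\log\rho.$$

Finally, convexity of $1/t$ gives $\psi(N)-\psi(n)\le\log\frac{2N-1}{2n-1}$. Since $2N-1\ge d-2$,

$$\frac nN\ge\frac{2n-1}{2N-1}=1-\frac{2q}{2N-1}\ge\lambda.$$

The claim follows. ∎

### B.4 Proposition 5

*Proof.* Take the procedure of Lemma 9 and add the current $r$ to every batch. This does not change $\hat y$.

Suppose that the solver makes $\ell$ left observations in $k'$ runs. The runs are separated by right observations, so $\ell+k'\le m+1$. Therefore

$$\dim\mathbb D\le m+\ell+k'\le2m+1,$$

and Lemma 11 applies with $q=2m+1$.

Suppose that $\mathbb E\operatorname{err}^2\le\varepsilon^2$ on every admissible system. Averaging over the random system gives $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2\,\mathbb E\|x^*\|^2$. By Lemmas 9–11 and Jensen's inequality,

$$\varepsilon^2\ge\frac{\mathbb E\|\hat y-y\|^2}{\mathbb E\|y\|^2}\ge\mathbb E\|r\|^2\ge\exp\big(\mathbb E\log\|r\|^2\big)\ge\lambda\rho^{2k/\lambda}.\qquad∎$$

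### B.5 Proposition 6

*Proof.* Let $h=\lceil\kappa\rceil+1$. Run the procedure of Lemma 9, and append empty batches until there are exactly $k$. Then use $h$ further batches to compute

$$u_0=b+\rho\hat y,\qquad u_{i+1}=b+\rho Wu_i\quad(0\le i<h).$$

For $1\le j\le\bar k$, add to the $j$th batch both the current $r$ and the vector $W^{j-1}b$. For $j>1$ the latter is known from the preceding batch. Then $\dim\mathbb D\le2m+3\bar k$.

Let $r$ now be the final residual, and put $Z=\rho^{-2\bar k}\|r\|^2$. Lemma 11 gives

$$\mathbb E\log Z\ge-\Delta,\qquad\Delta=\log\frac1\mu+2\bar k\,\frac{1-\mu}\mu\log\frac1\rho. \tag{14}$$

We also have

$$y=\sum_{j=1}^{\bar k}\rho^{j-1}W^jb+\rho^{\bar k}W^{\bar k}y,$$

and the sum is known to the procedure. So the mean posterior variance of $y$ is at most $\rho^{2\bar k}\,\mathbb E\|y\|^2$. By Lemma 10, $\mathbb EZ\le1$.

Next we bound $r$ by the solver's error. The average $\bar u=h^{-1}\sum_{i<h}u_i$ lies in $\mathbb D$. By Lemma 10,

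$$r=L\big(b-(I-\rho W)\bar u\big)=h^{-1}L(u_h-u_0).$$

The recursion has the fixed point $u=b+\rho y$, and $\|u_i-u\|\le\|\hat y-y\|$ for all $i$. Moreover $h(1-\rho^2)\ge4\kappa/(\kappa+1)\ge2$. Hence

$$\|r\|^2\le\frac{4\|\hat y-y\|^2}{h^2(1-\rho^2)}\le(1-\rho^2)\|\hat y-y\|^2.$$

Put $Y=(1-\rho^2)\|y\|^2$, so that $\mathbb EY=1$. The proposition is trivial if $\varepsilon\ge\rho^{\bar k}$, so assume otherwise. By Lemma 9, the event $\|\hat y-y\|\le\varepsilon\|y\|$ has probability at least $\delta$. On this event,

$$\log Z\le\log Y-2\log(\rho^{\bar k}/\varepsilon).$$

Apply $\log t\le t/2$ to $Y$ on the event and to $Z$ off it. With Eq. (14), this yields

$$-\Delta\le\mathbb E\log Z\le1-2\delta\log(\rho^{\bar k}/\varepsilon).$$

Rearranging, and using $1+\log(1/\mu)\le1/\mu$, gives the stated bound. ∎
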